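\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Sharp worst-case cost of synchronizing price jumps with regime switches in lifetime wealth tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Ding, Wu, Xiong and Zhang studied a lifetime wealth tracking problem in which the risky asset jumps when the market regime switches. We determine how much this synchronization can raise the optimal cost above that of the jump-free market with the same local mean and variance. We assume that the position penalty is positive and that the discount rate exceeds the interest rate in every regime. Switching rates and excess returns are unrestricted. The cost from the worst initial regime rises at most by a factor $C_*\in[5/2,8/3]$, which we characterize exactly and show to be optimal. For a given initial regime no constant factor suffices. If the normalized jump-free cost is at most $y$, the supremum of the normalized cost with jumps is a function $\Phi(y)$, determined by a planar differential equation, and $\Phi(y)\sim1/\log(1/y)$ as $y\to0$. With a fixed number $L\ge2$ of regimes, the supremum is asymptotic to $(4y/(L-1)^{L-1})^{1/L}$. The upper bounds are achieved by scaling down the jump-free optimal feedback.

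\section{Introduction}
Let $W$ be a one-dimensional Brownian motion and $\alpha$ an irreducible Markov chain, defined on a common probability space with their augmented natural filtration. The chain has generator $(\pi_{ij})$ and takes values in a set $\mathcal S$ of $L$ regimes. We write $\widetilde N_j$ for the compensated number of its jumps into regime $j$. Sums involving $\pi_{ij}$ run over $j\ne i$.

In the lifetime wealth tracking problem of Ding et al.\ \cite[Section 4]{DWXZ}, the discounted gap $X$ between the wealth and its target satisfies
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)&=\big[-\tfrac12\beta_{\alpha_t}X(t)+b_{\alpha_t}u(t)\big]dt+\sigma_{\alpha_t}u(t)\,dW(t)
+\sum_{j}\gamma_{\alpha_{t-}j}\,u(t)\,d\widetilde N_j(t),\\
X(0)&=x,\qquad \alpha_0=i.
\end{aligned}\right.
\end{equation}
Here $u$ is the discounted risky position, $b_i$ is the excess return and $\sigma_i>0$ is the volatility. The number $\gamma_{ij}>-1$ is the relative price jump at a switch from $i$ to $j$, and $\beta_i=2(\rho(i)-r(i))$ is twice the difference between the discount rate and the interest rate. A control is admissible if it is predictable and both $u$ and $X$ are square integrable on $[0,\infty)\times\Omega$. Fix a penalty $\lambda>0$.

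\medskip
\noindent\textbf{Problem (LWT).} Minimize $\mathbb E\int_0^\infty[X(t)^2+\lambda u(t)^2]\,dt$ over admissible controls.
\medskip

We call the data of this problem a \emph{market}. Unless stated otherwise, we impose the assumption (H1)$'$ of \cite{DWXZ}:

\medskip
\noindent\textbf{(H)}\quad $\beta:=\min_i\beta_i>0$.
\medskip

The value function is then $P_ix^2$ with $0<\beta P_i\le1$ (Lemma \ref{lem-care}). The \emph{benchmark} of a market is obtained by setting all $\gamma_{ij}$ to zero and replacing $\sigma_i^2$ by
\[
\bar\sigma_i^2=\sigma_i^2+\sum_j\pi_{ij}\gamma_{ij}^2 .
\]
We denote its value function by $Y_ix^2$. A market and its benchmark have the same chain, and the same mean and variance of returns in every regime. The Riccati equations of the benchmark are also those of the model in which the jumps $\gamma_{ij}$ are kept, but arrive at rates $\pi_{ij}$ from Poisson clocks independent of $\alpha$. Hence the difference between $P$ and $Y$ is caused only by the coincidence of price jumps with regime switches. We ask how large $P$ can be when $Y$ is known.

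Infinite-horizon tracking without price jumps was treated by Yao et al.\ \cite{YZZ} and, with regime switching, by Hu et al.\ \cite{HSX}. Wu et al.\ \cite{WLZ} developed the corresponding linear-quadratic theory. Ding et al.\ \cite{DWXZ} added jumps at the switching times and characterized closed-loop solvability through coupled algebraic Riccati equations (CAREs). They assess the effect of the jumps in one numerical example by deleting them, which also removes their variance. On a finite horizon, Shi and Xu \cite{SX} and Wu et al.\ \cite{WLXZ} solved mean-variance problems with such jumps, and it is stressed in \cite{SX} that the jumps turn linear equations into nonlinear ones. In general quadratic hedging, the case of a deterministic mean-variance tradeoff is due to Schweizer \cite{Sch}, and \v Cern\'y and Kallsen \cite{CK} describe how random investment opportunities alter the solution. For logarithmic utility, Choulli and Yin \cite{CY} compare a switching market with a non-switching one. We know of no earlier sharp comparison between $P$ and $Y$.

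Our contributions, all under (H), are as follows.
\begin{itemize}
\item[(i)] We prove $\max_iP_i\le C_*\max_iY_i$ for every market and identify the best constant $C_*$. It lies in $[5/2,8/3]$.
\item[(ii)] We find the least increasing function $\Phi$ such that $\beta P_i\le\Phi(\beta Y_i)$ for every market and regime. It satisfies $1/\Phi(y)=\log(1/y)+O(1)$. Thus the benchmark cost can be exponentially small in the reciprocal of the true cost, and no smaller.
\item[(iii)] For fixed $L\ge2$, the best bound in (ii) is asymptotic to $(4y/(L-1)^{L-1})^{1/L}$ as $y\to0$. In particular, $P_i/Y_i$ is unbounded already for two regimes.
\end{itemize}
The examples that prove sharpness use a single crash size, but need fast switching and large excess returns. The upper bounds follow the special-function method of Burkholder (see \cite{Ose}), in which a pointwise inequality yields a supermartingale. The function $\Phi$, its finite-regime substitutes and the examples are constructed here.

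Section \ref{sec2} contains a comparison lemma, the construction of $\Phi$ and the family of examples. Section \ref{sec3} proves (i)--(iii). Section \ref{sec4} shows that (i) cannot be reversed, and that it fails without (H) and for two-dimensional states. Section \ref{sec5} gives a short numerical illustration.

\section{Preliminary results}\label{sec2}
For $p\in[0,\infty)^{\mathcal S}$ and $\theta\in\mathbb R$, put
\[
H_i(p,\theta)=1+\lambda\theta^2+(-\beta_i+2b_i\theta+\sigma_i^2\theta^2)p_i
+\sum_j\pi_{ij}\big[(1+\gamma_{ij}\theta)^2p_j-(1+2\gamma_{ij}\theta)p_i\big].
\]
The minimum over $\theta$ is
\begin{equation}\label{care}
H_i(p)=1-\beta_ip_i+\sum_j\pi_{ij}(p_j-p_i)
-\frac{\big[b_ip_i+\sum_j\pi_{ij}\gamma_{ij}(p_j-p_i)\big]^2}{\lambda+\sigma_i^2p_i+\sum_j\pi_{ij}\gamma_{ij}^2p_j}.
\end{equation}
The CAREs of Problem (LWT) are $H_i(P)=0$, $i\in\mathcal S$. The feedback $(\theta_i)$ is the control $u(t)=\theta_{\alpha_{t-}}X(t-)$, and it is stabilizing if it is admissible for all $(x,i)$. By \cite[Theorem 3.1]{DWXZ}, if $P\ge0$ solves the CAREs and the minimizers of $H_i(P,\cdot)$ form a stabilizing feedback, then this feedback is optimal and the value function is $P_ix^2$.

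\begin{lemma}\label{lem-care}
{\rm(a)} If $p\ge0$ and $H_i(p,\theta_i)\le0$ for all $i$, then the feedback $(\theta_i)$ is stabilizing and costs at most $p_ix^2$.

{\rm(b)} The CAREs have a unique nonnegative solution $P$. It satisfies $0<P_i\le1/\beta$, and the value function is $P_ix^2$.
\end{lemma}
\begin{proof}
Part (a) follows by letting $T\to\infty$ in It\^o's formula
\[
\mathbb E[p_{\alpha_T}X(T)^2]+\mathbb E\int_0^T(X^2+\lambda u^2)\,dt
=p_ix^2+\mathbb E\int_0^TH_{\alpha_t}(p,\theta_{\alpha_t})X^2\,dt .
\]
On the cube $[0,1/\beta]^{\mathcal S}$ the functions $H_i$ are continuous. We have $H_i(p)\ge1$ if $p_i=0$, and $H_i(p)\le H_i(p,0)\le0$ if $p_i=1/\beta$. The Poincar\'e--Miranda theorem gives a common zero, which has positive entries. By (a), the minimizing feedback of any nonnegative solution is stabilizing. So every such solution represents the value function, which proves uniqueness.
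\end{proof}

Applied to the benchmark, the lemma gives $0<Y_i\le1/\beta$ and the optimal feedback
\[
\theta_i^0=-\frac{b_iY_i}{\lambda+\bar\sigma_i^2Y_i}.
\]
With $s_i=-b_i\theta_i^0=(\theta_i^0)^2(\bar\sigma_i^2+\lambda/Y_i)$, the CAREs of the benchmark read
\begin{equation}\label{bench}
\sum_j\pi_{ij}\Big(\frac{Y_j}{Y_i}-1\Big)=\beta_i+s_i-\frac1{Y_i}.
\end{equation}
All our upper bounds come from the next lemma, whose hypotheses involve the market only through $Y$ and $\beta$.

\begin{lemma}\label{lem-cert}
Suppose that $p_i>0$ and $\kappa_i\in(0,1)$ satisfy, for all $i,j\in\mathcal S$,
\begin{gather}
\kappa_ip_j<p_i,\qquad
\frac{Y_j}{Y_i}\ge1+\frac{1-\kappa_i}{\kappa_i}\,\frac{p_j-p_i}{p_i-\kappa_ip_j},\tag{C1}\\
\frac1{p_i}\le(1-\kappa_i)\beta+\frac{\kappa_i}{Y_i}.\tag{C2}
\end{gather}
Then the feedback $(\kappa_i\theta_i^0)$ is stabilizing for \eqref{state} and costs at most $p_ix^2$. In particular, $P_i\le p_i$.
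\end{lemma}
\begin{proof}
Fix $i$ and write $\kappa=\kappa_i$. For $z=p_j/p_i$ and any $w\in\mathbb R$, maximizing over $w$ and using (C1) gives
\begin{align*}
(1+\kappa w)^2z-(1+2\kappa w)-\kappa w^2
&=(z-1)(1+2\kappa w)-\kappa(1-\kappa z)w^2\\
&\le\frac{(1-\kappa)(z-1)}{1-\kappa z}\le\kappa\Big(\frac{Y_j}{Y_i}-1\Big).
\end{align*}
Take $w=\gamma_{ij}\theta_i^0$, multiply by $\pi_{ij}$, sum over $j$ and use \eqref{bench}. This yields
\[
\frac{H_i(p,\kappa\theta_i^0)}{p_i}\le\frac1{p_i}-\beta_i-2\kappa s_i
+\kappa(\theta_i^0)^2\Big[\frac{\kappa\lambda}{p_i}+\kappa\sigma_i^2+\sum_j\pi_{ij}\gamma_{ij}^2\Big]
+\kappa\Big(\beta_i+s_i-\frac1{Y_i}\Big).
\]
Since $\beta\le1/Y_i$, (C2) implies $p_i\ge Y_i$. So the term containing the square bracket is at most $\kappa s_i$. The right side is therefore at most $1/p_i-(1-\kappa)\beta_i-\kappa/Y_i\le0$, and Lemma \ref{lem-care}(a) applies.
\end{proof}

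Note that (C1) is unchanged when $p$ or $Y$ is multiplied by a positive constant, and that (C2) holds whenever $\kappa_ip_i\ge Y_i$.

We now construct $\Phi$ from the differential equation
\begin{equation}\label{ode}
(1+v)(vg-v-g)\,g'=g\,(2+v-g^2),\qquad g=g(v).
\end{equation}
The associated planar field $\dot v=(1+v)(vg-v-g)$, $\dot g=g(2+v-g^2)$ vanishes at $(2,2)$, with Jacobian $\left(\begin{smallmatrix}3&3\\2&-8\end{smallmatrix}\right)$. This point is a saddle. Its unstable curve is smooth and has slope $(\sqrt{145}-11)/6\in(1/6,1/4)$ there.

\begin{lemma}\label{lem-ode}
The unstable curve contains the graph of a smooth increasing solution $g$ of \eqref{ode} on $[0,\infty)$, with $g(2)=2$. For $v\neq2$, $g(v)$ lies strictly between $2$ and $\sqrt{2+v}$. Moreover, $3/2\le g(0)\le5/3$.
\end{lemma}
\begin{proof}
The right branch starts in the region $v>2$, $2<g<\sqrt{2+v}$, where $\dot v>0$ and $\dot g>0$. On the lower boundary $\dot g>0$, and on the upper boundary $\dot g=0<\dot v$. Hence the branch stays in the region. Equation \eqref{ode} is regular on its closure away from $(2,2)$, so $g$ is defined for all $v>2$.

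The left branch starts in the triangle $0<v<2$, $\frac32+\frac v4<g<\frac53+\frac v6$. On the closed triangle without $(2,2)$ we have $vg-v-g=(v-1)(g-1)-1<0$ and $g^2-2-v\ge(2-v)^2/16>0$. So \eqref{ode} is regular there and $g'>0$. For $0<v<2$, the slopes it prescribes on the lower and upper edges are
\[
\frac{(6+v)(2-v)}{16(1+v)(3+v)}<\frac14,\qquad\frac{(10+v)(14-v)}{36(1+v)(5+v)}>\frac16,
\]
respectively. Thus, as $v$ decreases, the branch meets neither edge before $v=0$.
\end{proof}

It follows that $g-2$, $v-g$ and $vg-v-g$ all have the sign of $v-2$. The map $v\mapsto1/(1+vg(v))$ is a decreasing diffeomorphism from $[0,\infty)$ onto $(0,1]$.

\begin{definition}\label{def-phi}
Set $C_*=1+g(0)$. For $y\in(0,1]$, define $v=v(y)$, $\Phi(y)$ and $\kappa(y)$ by
\[
y=\frac1{1+vg},\qquad\Phi(y)=\frac{1+v+g}{(1+v)(1+g)},\qquad\kappa(y)=\frac1{1+g},\qquad g=g(v).
\]
\end{definition}
In particular, $\Phi(1)=1$, $\Phi(1/5)=5/9$ and $\kappa\le1/C_*\le2/5$.

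\begin{lemma}\label{lem-phi}
{\rm(a)} $y\Phi'(y)=\kappa(y)\Phi(y)$. Hence $\Phi$ is increasing and $\Phi'(1)=1/C_*$.

{\rm(b)} The function $\Phi$ is concave. For all $y,z\in(0,1]$ we have $\kappa(y)<\Phi(y)$ and
\begin{equation}\label{two}
\frac zy\ge1+\frac{1-\kappa(y)}{\kappa(y)}\,\frac{\Phi(z)-\Phi(y)}{\Phi(y)-\kappa(y)\Phi(z)} .
\end{equation}

{\rm(c)} $1/\Phi(y)=\log(1/y)+O(1)$ on $(0,1]$.
\end{lemma}
\begin{proof}
(a) We have
\[
\frac{d\log\Phi}{dv}=-\frac1{1+v+g}\Big[\frac{vg'}{1+g}+\frac g{1+v}\Big],\qquad
\frac{d\log y}{dv}=-\frac{g+vg'}{1+vg}.
\]
After clearing denominators, the assertion that the first expression is $\kappa$ times the second becomes \eqref{ode} multiplied by $v$.

(b) We pass to odds. Let $\ell(x)=x/(1-x)$, which is increasing on $(-\infty,1)$, and let $\eta=\ell\circ\Phi\circ\ell^{-1}$ on $(0,\infty)$. By (a),
\[
\eta'(\ell(y))=\Phi'(y)\frac{(1-y)^2}{(1-\Phi(y))^2}=\frac{(1+v)(1+v+g)}{1+vg}.
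\]
By \eqref{ode}, the logarithmic derivative of the last expression with respect to $v$ is
\[
\frac{v(g-2)}{(1+v)(vg-v-g)}>0\qquad(v>0,\ v\ne2).
\]
As $\ell(y)$ decreases in $v$, the function $\eta$ is concave.

Fix $y<1$, write $\Phi=\Phi(y)$ and $\kappa=\kappa(y)$, and consider the M\"obius map
\[
M(p)=y\Big[1+g\,\frac{p-\Phi}{\Phi-\kappa p}\Big].
\]
Since $(1-\kappa)/\kappa=g$, inequality \eqref{two} says that $M(\Phi(z))\le z$. From Definition \ref{def-phi},
\[
\Phi-\kappa=\frac g{(1+v)(1+g)}>0,\qquad1-\Phi=v(\Phi-\kappa).
\]
Hence $M$ is increasing and convex on $(-\infty,1]$, and $M(1)=1$. Also $M(\Phi)=y$ and $M'(\Phi)=1/\Phi'(y)$. The M\"obius map $\ell\circ M\circ\ell^{-1}$ fixes $\infty$, so it is affine. By the last two identities, it is the inverse of the tangent line to $\eta$ at $\ell(y)$. Concavity of $\eta$ now gives $\ell(M(\Phi(z)))\le\ell(z)$ for $z<1$. This proves \eqref{two}, the cases $y=1$ and $z=1$ following by continuity. Finally, convexity of $M$ gives $z\ge y+(\Phi(z)-\Phi(y))/\Phi'(y)$, so $\Phi$ is concave.

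(c) By (a), the derivative of $1/\Phi$ with respect to $\log(1/y)$ is $\kappa/\Phi=(1+v)/(1+v+g)$. Since $g=O(\sqrt v)$ as $v\to\infty$, this is $1-O(v^{-1/2})=1-O(y^{1/3})$. Integration gives the claim.
\end{proof}

We end this section with the examples. A \emph{ladder} consists of an integer $N\ge1$, positive numbers $a_k,v_k$ $(1\le k\le N)$ and positive numbers $c_k$ $(2\le k\le N)$. We put $c_1=0$. Starting from $\hat y_0=\hat p_0=1$, let $\hat y_k$ and $\hat p_k$ be the unique positive solutions of
\begin{equation}\label{rec}
\begin{aligned}
c_k(\hat y_k-\hat y_{k-1})&=a_k\big[1-(1+v_k^2)\hat y_k\big],\\
c_k(\hat p_k-\hat p_{k-1})&=a_k\hat p_k\big[1+2v_k-(1+v_k)^2\hat p_k\big].
\end{aligned}
\end{equation}
By induction, $\hat y_k,\hat p_k\in(0,1)$ for $k\ge1$. In particular,
\begin{equation}\label{first}
\hat y_1=\frac1{1+v_1^2},\qquad\hat p_1=\frac{1+2v_1}{(1+v_1)^2}.
\end{equation}
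Fix $\beta,\sigma,\lambda>0$ and a crash size $\delta\in(0,1)$. For $m,q>0$, the \emph{ladder market} has regimes $0,\dots,N$, constant $\beta_i=\beta$ and $\sigma_i=\sigma$, and
\[
\begin{gathered}
\pi_{0N}=m,\quad b_0=0,\qquad\pi_{k,k-1}=qc_k\quad(k\ge2),\\
\pi_{k0}=qa_k,\quad\gamma_{k0}=-\delta,\quad b_k=\delta qa_kv_k\quad(k\ge1).
\end{gathered}
\]
All other switching rates and price jumps are zero, and the chain is irreducible. The regimes $N,\dots,1$ are the stages of a boom, which ends with a crash into the quiet regime $0$.

\begin{lemma}\label{lem-ladder}
In the ladder market, as $q\to\infty$,
\[
P_k\to\frac{\hat p_k}{\beta+m(1-\hat p_N)},\qquad Y_k\to\frac{\hat y_k}{\beta+m(1-\hat y_N)},\qquad0\le k\le N.
\]
\end{lemma}
\begin{proof}
The equation of regime $0$ is $1-\beta P_0+m(P_N-P_0)=0$, so $P_0\ge1/(\beta+m)$. As $P$ is bounded, it suffices to identify each subsequential limit $P^\infty$.

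For $k\ge1$, regard $q^{-1}H_k(P)$ as a function of its $k$th argument $x\ge0$, with the others fixed. It is concave, being a minimum of affine functions. It is positive at $0$ and vanishes at $P_k$, so it changes sign exactly at $P_k$. By \eqref{care}, it converges pointwise to
\[
c_k(P_{k-1}^\infty-x)+a_k(P_0^\infty-x)-\frac{a_k\big[(1+v_k)x-P_0^\infty\big]^2}{P_0^\infty}.
\]
If $P_{k-1}^\infty=\hat p_{k-1}P_0^\infty$, then by \eqref{rec} this limit is positive for $0<x<\hat p_kP_0^\infty$ and negative for larger $x$. So $P_k^\infty=\hat p_kP_0^\infty$ for all $k$ by induction, and the equation of regime $0$ determines $P_0^\infty$. The same argument applies to $Y$, with the last fraction replaced by $a_kv_k^2x$.
\end{proof}

\section{Main results}\label{sec3}
We begin with the bounds that hold for any number of regimes.

\begin{theorem}\label{thm-upper}
For every market satisfying {\rm(H)}, with $\bar Y=\max_jY_j$,
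\begin{equation}\label{main}
\beta P_i\le\Phi(\beta Y_i)\qquad\text{and}\qquad P_i\le C_*\bar Y,\qquad i\in\mathcal S.
\end{equation}
The feedback $\kappa(\beta Y_i)\theta_i^0$ meets the first bound, and the feedback $\kappa(Y_i/\bar Y)\theta_i^0$ meets the second.
\end{theorem}
\begin{proof}
Take $p_i=\Phi(\beta Y_i)/\beta$ and $\kappa_i=\kappa(\beta Y_i)$ in Lemma \ref{lem-cert}. Lemma \ref{lem-phi}(b) gives (C1), and (C2) follows from
\[
\frac1{\Phi(y)}-1=\frac{vg}{1+v+g}\le\frac{vg}{1+g}=\kappa(y)\Big(\frac1y-1\Big).
\]
For the second bound, put $z_i=Y_i/\bar Y$ and take $p_i=C_*\bar Y\Phi(z_i)\le C_*\bar Y$ and $\kappa_i=\kappa(z_i)$. Again (C1) holds. By Lemma \ref{lem-phi}(a) and the concavity of $\Phi$,
\[
\kappa_ip_i/Y_i=C_*\Phi'(z_i)\ge C_*\Phi'(1)=1,
\]
which gives (C2).
\end{proof}

\begin{remark}
Both feedbacks are computed from the benchmark alone, and their gains are at most $2/5$ of the benchmark gain in absolute value. An investor can therefore secure \eqref{main} without knowing which part of the variance comes from jumps, or which switches those jumps accompany.
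\end{remark}

To state sharpness, define for $L\ge2$ and $y\in(0,1]$
\[
\Phi_L(y)=\sup\big\{\beta P_i:\ \text{the market has $L$ regimes and satisfies (H), and }\beta Y_i\le y\big\}.
\]

\begin{theorem}\label{thm-sharp}
We have $\sup_L\Phi_L(y)=\Phi(y)$ for every $y\in(0,1]$. The supremum of $\max_iP_i/\max_iY_i$ over all markets satisfying {\rm(H)} equals $C_*$. Both suprema are approached by ladder markets with any prescribed $\beta,\sigma,\lambda>0$ and $\delta\in(0,1)$.
\end{theorem}
\begin{proof}
We first show that, for every $y_*\in(0,1)$, the point $(y_*,\Phi(y_*))$ is a limit of points $(\hat y_N,\hat p_N)$. Consider the equation
\[
\dot y=1-(1+v(y)^2)y=yv(g-v),\qquad y(0)=y_* .
\]
Its right side is negative on $(0,1/5)$ and positive on $(1/5,1)$. So the solution $y(\tau)$ exists for all $\tau\le0$ and stays between $y_*$ and $1/5$. Put $\nu(\tau)=v(y(\tau))$ and $p(\tau)=\Phi(y(\tau))$. By Lemma \ref{lem-phi}(a) and Definition \ref{def-phi},
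\[
\frac{\dot p}p=\frac{v(g-v)}{1+g}=1+2v-(1+v)^2p .
\]
Thus $(y,p)$ solves
\begin{equation}\label{flow}
\dot y=1-(1+\nu^2)y,\qquad\dot p=p\big[1+2\nu-(1+\nu)^2p\big].
\end{equation}
Now regard $\nu(\cdot)$ as given. In the variables $(y,1/p)$ the system \eqref{flow} is linear, with decay rates $1+\nu^2\ge1$ and $1+2\nu\ge1$. Hence its solution started from $(1/5,5/9)$ at time $-T$ is within $O(e^{-T})$ of $(y_*,\Phi(y_*))$ at time $0$.

Let $h=T/(N-1)$ and choose the ladder with all $a_k=1$ and
\[
v_1=2,\qquad c_k=1/h,\quad v_k=\nu(-T+(k-1)h)\quad(k\ge2).
\]
Then $(\hat y_1,\hat p_1)=(1/5,5/9)$ by \eqref{first}, and \eqref{rec} is the implicit Euler scheme for \eqref{flow}. Its iterates stay in $[0,1]^2$, where the vector field is Lipschitz, so it converges as $N\to\infty$. Letting then $T\to\infty$ proves the claim.

By Lemma \ref{lem-ladder}, $(\beta Y_N,\beta P_N)\to(\hat y_N,\hat p_N)$ when $q\to\infty$ and then $m\to0$. Therefore $\sup_L\Phi_L(y)\ge\Phi(y_*)$ for every $y_*<y$. Continuity of $\Phi$ and Theorem \ref{thm-upper} give the first assertion.

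The same lemma gives
\[
\lim_{m\to\infty}\lim_{q\to\infty}\frac{\max_kP_k}{\max_kY_k}=\frac{1-\hat y_N}{1-\hat p_N}.
\]
So the supremum of this ratio is at least $(1-y_*)/(1-\Phi(y_*))$. This tends to $1/\Phi'(1)=C_*$ as $y_*\uparrow1$, and Theorem \ref{thm-upper} gives the reverse inequality.
\end{proof}

The logarithmic behavior of $\Phi$ requires many regimes. For a fixed number of regimes there is a power law, whose exponent and constant are as follows.

\begin{theorem}\label{thm-L}
For every $L\ge2$, we have $\Phi_L(y)\le9y^{1/L}$ on $(0,1]$, and
\[
\lim_{y\downarrow0}\frac{\Phi_L(y)}{y^{1/L}}=\Big(\frac4{(L-1)^{L-1}}\Big)^{1/L}.
\]
\end{theorem}
\begin{proof}
Put $N=L-1$.

\textbf{Step 1: the lower bound.} For $D>1$, choose $v_1$ in \eqref{first} so that $\hat p_1=1/D$. Then $v_1\sim2D$ as $D\to\infty$. For $k\ge2$, take $c_k=1$ and $a_kv_k^2=K_k:=kD/(k-1)$, and let $v_k\to\infty$. In this limit \eqref{rec} becomes
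\[
\hat y_{k-1}=(1+K_k)\hat y_k,\qquad\hat p_{k-1}=\hat p_k+K_k\hat p_k^2 .
\]
Hence the limiting values satisfy $\hat p_k=1/(kD)$ and
\[
1/\hat y_N=(1+v_1^2)\prod_{k=2}^N(1+K_k)\sim4ND^L\qquad(D\to\infty).
\]
Thus $\hat p_N^L/\hat y_N\to4/N^N$. Since $\hat y_N$ is continuous in $D$, it takes every sufficiently small value. Lemma \ref{lem-ladder}, with $m\to0$, gives $\liminf_{y\downarrow0}\Phi_L(y)^L/y\ge4/N^N$.

\textbf{Step 2: the uniform upper bound.} Given a market, label its regimes so that $Y_0\ge Y_1\ge\dots\ge Y_N$. Put $y_l=\beta Y_l$ and $t_l=Y_{l-1}/Y_l$. The function $\psi(x,z)=1+x(x-z)/z$ satisfies
\[
\psi(x,w)\psi(w,z)-\psi(x,z)=(x-w)(w-z)\,\frac xz\Big(1-\frac1x-\frac1w\Big).
\]
For arguments at least $2$, this implies
\begin{equation}\label{psi}
\psi(x,w)\psi(w,x)\le1,\qquad\psi(x,z)\le\psi(x,w)\psi(w,z)\ \text{ if $w$ is between $x$ and $z$}.
\end{equation}
Set $G_0=2$, and let $G_l\ge G_{l-1}$ solve $\psi(G_l,G_{l-1})=t_l$. We claim that
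\begin{equation}\label{chain}
Y_j/Y_i\ge\psi(G_i,G_j)\qquad\text{for all }i,j.
\end{equation}
For $|i-j|\le1$ this follows from the definition and the first part of \eqref{psi}. For larger $|i-j|$ we use induction, and we may assume $\psi(G_i,G_j)>0$. Let $l$ be the index next to $i$ in the direction of $j$. Then $\psi(G_i,G_l)>0$, because it lies between $\psi(G_i,G_i)=1$ and $\psi(G_i,G_j)$. By the second part of \eqref{psi}, $\psi(G_l,G_j)>0$ too. Multiplying the inequalities for $(i,l)$ and $(l,j)$ and using \eqref{psi} proves \eqref{chain}.

For $\kappa_l=1/(1+G_l)$ and $p_l=9Y_0\kappa_l$, condition (C1) reduces to \eqref{chain}. Moreover,
\[
Y_0/Y_l\ge\psi(G_l,2)\ge(1+G_l)^2/9,
\]
the last inequality being equivalent to $(G_l-2)(7G_l-8)\ge0$. So $\kappa_lp_l\ge Y_l$, and (C2) holds. Write $d_l=G_l-G_{l-1}$, so that $t_l\le(1+d_l)G_l/G_{l-1}$. By Lemma \ref{lem-cert} and a telescoping product,
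\begin{equation}\label{crude}
\beta P_k\le\frac{9y_0}{G_k},\qquad\frac{y_0}{y_k}\le G_k\prod_{l=1}^k(1+d_l)\le G_k^{k+1}\le G_k^L .
\end{equation}
Consequently,
\begin{equation}\label{nine}
\beta P_k\le9\,y_0^{1-1/L}y_k^{1/L}\le9\,y_k^{1/L}.
\end{equation}

\textbf{Step 3: the sharp upper bound.} It suffices to consider a sequence of markets and a fixed index $k$ such that $D:=y_k^{-1/L}\to\infty$ and $D\beta P_k$ stays away from zero. We write $\asymp$ for equality up to factors bounded away from $0$ and $\infty$ along the sequence.

By \eqref{nine}, $y_0\asymp1$. By \eqref{crude}, $G_k=O(D)$, while the product of the $k+1$ factors $G_k,1+d_1,\dots,1+d_k$, each of them $O(D)$, is at least $y_0D^L$. This forces $k=N$ and $d_l\asymp D$ for all $l$. Hence
\begin{equation}\label{scales}
t_1\asymp D^2,\qquad t_l\asymp D\quad(2\le l\le N).
\end{equation}

Fix $\omega\in(0,1)$. Put $\omega_0=\omega/2$, $\omega_1=1/2$ and $\omega_l=\omega$ for $l\ge2$, and let
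\[
\chi_l(x,z)=1+\frac{(x-\omega_l)(x-z)}{\omega_l(z-\omega_l)} .
\]
Set $F_0=1$, and let $F_l\ge F_{l-1}$ solve $\chi_l(F_l,F_{l-1})=t_l$. By \eqref{scales} and induction, $F_l\asymp D$ and $F_l-F_{l-1}\asymp D$ for $l\ge1$. Also
\begin{equation}\label{asym}
t_1\sim4F_1^2,\qquad t_l\sim\frac{F_l(F_l-F_{l-1})}{\omega F_{l-1}}\quad(l\ge2).
\end{equation}
We apply Lemma \ref{lem-cert} with
\[
\kappa_l=\frac{\omega_l}{F_l},\qquad p_l=\frac{p_0}{F_l},\qquad\frac1{p_0}=(1-\omega_0)\beta+\frac{\omega_0}{Y_0}.
\]
The first part of (C1) holds because $\omega_i<1\le F_j$. The second part reads $Y_j/Y_i\ge\chi_i(F_i,F_j)$, and is an equality for $j\in\{i-1,i\}$. In the remaining cases it holds for large $D$:
\begin{itemize}
\item if $j>i\ge1$, then $\chi_i(F_i,F_j)\to-\infty$;
\item if $j>i=0$, then $\chi_0(1,F_j)\to2-1/\omega_0<0$;
\item if $1\le j\le i-2$, then $\chi_i(F_i,F_j)=O(D)$ and $Y_j/Y_i\ge t_{i-1}t_i\asymp D^2$;
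\item if $j=0$ and $i\ge2$, then $\chi_i(F_i,1)=O(D^2)$ and $Y_0/Y_i\ge t_1t_2\asymp D^3$.
\end{itemize}
Condition (C2) is an equality for $l=0$. For $l\ge1$, the bound $p_0\ge Y_0$ gives $\kappa_lp_l/Y_l\ge\omega_lt_1\cdots t_l/F_l^2$. This tends to $2$ if $l=1$ and to $\infty$ if $l\ge2$, so (C2) holds for large $D$.

Thus $P_N\le p_0/F_N$ eventually. Since $\omega_0<1/2$,
\[
\frac1{\beta p_0}\ge\omega_0\Big(1+\frac1{y_0}\Big)\ge\frac\omega{\sqrt{y_0}} .
\]
The $N$ numbers $F_1,F_2-F_1,\dots,F_N-F_{N-1}$ have sum $F_N$. By \eqref{asym} and the arithmetic-geometric mean inequality,
\[
\frac{y_0}{y_N}=\prod_{l=1}^Nt_l\sim4\omega^{1-N}F_N\,F_1\prod_{l=2}^N(F_l-F_{l-1})\le\frac{4F_N^L}{\omega^LN^N}.
\]
Combining these estimates gives
\[
\beta P_N\le(1+o(1))\,\omega^{-2}\,y_0^{1/2-1/L}\Big(\frac{4y_N}{N^N}\Big)^{1/L}.
\]
As $y_0\le1$ and $L\ge2$, letting $\omega\uparrow1$ completes the proof.
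\end{proof}

\section{Limits of the comparison}\label{sec4}
The following examples show that the inequality $\max_iP_i\le C_*\max_iY_i$ has no converse, and that its two structural restrictions cannot simply be dropped.

\begin{example}[No reverse bound]
Let $\mathcal S=\{0,1\}$ and $0<\varepsilon\le1$. Take
\[
\beta_0=\beta_1=\sigma_1=1,\quad\pi_{01}=\pi_{10}=\varepsilon,\quad b_0=0,\quad\gamma_{01}=-\tfrac12,\quad\gamma_{10}=0,\quad\lambda=\sigma_0^2=\varepsilon^4 .
\]
The benchmark equation of regime $0$ gives $Y_0\ge1/(1+\varepsilon)$. The equation $H_1(P)=0$ gives $b_1^2P_1^2/(\lambda+P_1)\le2$, so $P_1\le\varepsilon^3$ once $b_1$ is large. Then $0\le H_0(P,-2\varepsilon^{-2})\le13-2P_0/\varepsilon$. Hence $\max_iP_i\le7\varepsilon$, whereas $\max_iY_i\ge1/2$.
\end{example}

\begin{example}[Failure without (H)]
Let $\mathcal S=\{0,1\}$ and
\[
\beta_0=-\tfrac23,\quad\beta_1=0,\quad\pi_{01}=\pi_{10}=1,\quad\sigma_0=\sigma_1=\tfrac15,\quad b_0=\gamma_{01}=0,\quad b_1=1,\quad\gamma_{10}=-\tfrac12 .
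\]
By the Lyapunov criterion \cite[Proposition 2.1]{DWXZ}, a feedback $(\theta_i)$ is stabilizing if and only if some $p>0$ satisfies $H_i(p,\theta_i)-1-\lambda\theta_i^2<0$ for all $i$. For the benchmark this holds with $p=(1,1/4)$ and $\theta=(0,-3)$. For the market itself, normalize $p=(1,z)$. Regime $0$ forces $z<1/3$. In regime $1$ the expression is then at least
\[
1-z+(3z-1)\theta_1+\tfrac14\theta_1^2\ge z(5-9z)>0 .
\]
So the benchmark has finite cost, while the market has no stabilizing feedback.
\end{example}

\begin{example}[Failure in dimension two]
Consider the system $dX=(AX+Bu)\,dt+\sum_jF_ju\,d\widetilde N_j$ of \cite{DWXZ} in $\mathbb R^2$, with running cost $|X|^2+u^2$ and regimes $0,+,-$. For $0<\varepsilon\le1\le K$, let $\pi_{0\pm}=\varepsilon$, $\pi_{\pm0}=1$ and
\[
A(0)=\operatorname{diag}(-\varepsilon,-K),\quad A(\pm)=-I,\quad B(0)=(1,0)^\top,\quad F_\pm(0)=(0,\pm\sqrt K)^\top .
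\]
All other rates and coefficients vanish. Every $A(i)$ is negative definite, which is the analogue of (H). The benchmark replaces the jumps by the noise $(0,\sqrt{2\varepsilon K})^\top u\,dW$ in regime $0$, which has the same covariance.

Both systems of CAREs are solved by $P(0)=\operatorname{diag}(p,z)$ and $P(\pm)=(I+P(0))/3$, where $p,z>0$ satisfy
\[
2Kz=1+\tfrac23\varepsilon(1-2z),\qquad\frac{p^2}{\mathcal N}=1+\tfrac23\varepsilon-\tfrac{10}3\varepsilon p .
\]
Here $\mathcal N=1+2\varepsilon K(1+z)/3$ with jumps, and $\mathcal N=1+2\varepsilon Kz\le3$ for the benchmark. These solutions are positive definite, hence stabilizing by the same Lyapunov criterion. The benchmark matrices are at most $3I$. With jumps, $p\to(3+2\varepsilon)/(10\varepsilon)$ as $K\to\infty$. So the ratio of the worst-case costs is unbounded as $\varepsilon\to0$.
\end{example}

\section{Numerical illustration}\label{sec5}
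The approximate values in this section are not used in any proof. Numerical solution of \eqref{ode} from the saddle gives $C_*\approx2.53$, while Lemma \ref{lem-ode} proves $5/2\le C_*\le8/3$.

For the bull and bear market of \cite[Section 5]{DWXZ}, the solution reported there is $P\approx(5.59,\,7.73)$. Its benchmark has $\bar\sigma^2=(0.02088,\,0.04025)$ and $Y\approx(4.39,\,7.26)$. At equal mean and variance, synchronization therefore raises the cost by about $27\%$ from the bull regime and about $6\%$ from the bear regime, which is the worst initial regime in that example.

\end{document}
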